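# Feasibility under the affine covariant Lipschitz condition: a tower of exponentials in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

AMS MSC 2020: 65J15, 90C55, 58C15

Affine covariant composite step methods describe the nonlinearity of an equality constraint by the constant $\omega$ of a directional Lipschitz condition. We ask whether this condition forces feasibility when it holds on the whole space for a $C^2$ mapping with everywhere surjective derivative. In $\mathbb R^n$ it does: the feasible set is non-empty and connected, and square systems are uniquely solvable. The feasible set may, however, be extremely far away. If the normal step has length at most $h/\omega$ with $h\ge C$, then $\omega$ times the worst-case distance lies between the $n$-fold exponentials of $h/C$ and of $Ch$. The constant $C$ depends neither on $n$ nor on the number of constraints. In the Hilbert space $\ell^2$ both existence and uniqueness fail.

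**Keywords:** affine covariance, composite step methods, global inversion, error bounds

## 1 Introduction

This work examines what an affine covariant Lipschitz condition says about the solvability of a nonlinear equation. Our starting point is the composite step method of Lubkoll, Schiela and Weiser [6] for the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x)=0. \tag{1}$$

Here $X$ is a real Hilbert space, $P$ is a reflexive Banach space, and $c:X\to P^*$ is a $C^2$ mapping with everywhere surjective derivative. Let $c'(x)^-$ be the minimal norm right inverse of $c'(x)$. The method approaches the feasible set $\mathcal F:=c^{-1}(0)$ by means of the normal step and the simplified normal step,

$$\Delta n(x):=-c'(x)^-c(x),\qquad \delta s:=-c'(x)^-\big(c(x+\delta x)-c(x)-c'(x)\delta x\big).$$

Residual norms are never evaluated. Instead, the nonlinearity of $c$ is quantified by

$$\|c'(x)^-(c'(x+v)-c'(x))v\|\le\omega\|v\|^2. \tag{2}$$

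In [6, Thm. 3.4] this is assumed for all $v$ and all iterates $x$. Since every point is a possible initial iterate, we impose (2) for all $x,v\in X$, with some $\omega>0$. We then call $c$ *$\omega$-admissible*, or simply *admissible*.

Condition (2) is used in [6] to show that the inner loop finds an acceptable step. We ask whether it also guarantees that the steps have a target. Can an admissible constraint be infeasible? If not, what does the Kantorovich quantity

$$h(x):=\omega\|\Delta n(x)\|$$

reveal about the distance from $x$ to $\mathcal F$? We assume no optimal control structure, which could settle feasibility by other means.

The answer depends strongly on the dimension. For $X=\mathbb R^n$ the feasible set of an admissible constraint is non-empty and has the homology of a point. In particular, admissible square systems are uniquely solvable (Theorem 3.3). To quantify this, let $D_{n,m}(h)$ be the supremum of $\omega\operatorname{dist}(x_0,\mathcal F)$ over all $\omega$-admissible $c:\mathbb R^n\to\mathbb R^m$ and all $x_0$ with $h(x_0)\le h$. Write $\exp_n$ for the $n$-fold iterate of the exponential function. Theorems 3.2 and 5.1 show that, with an absolute constant $C$,

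$$\exp_n(h/C)\le D_{n,m}(h)\le\exp_n(Ch)\qquad\text{for all }1\le m\le n,\quad h\ge C. \tag{3}$$

Thus every variable adds one exponential, regardless of the number of constraints. For constant $f$ this yields a tower-type lower bound on the number of steps, for any damping strategy (Corollary 5.2). In $\ell^2$ there are admissible square systems without a solution, and others with arbitrarily many solutions (Theorem 5.3).

The reason is that (2) compares $c'(x)$ and $c'(y)$ only in the direction $y-x$. A path can weaken this comparison by turning into a direction on which the constraint has hardly depended so far. Each such turn uses up one dimension and gains one exponential.

We close with a discussion of earlier work. The affine covariant Kantorovich and Mysovskikh theorems [4] prove existence for small $h$. The refined Newton-Mysovskikh theorem [3, Sec. 2.1] uses (2) for square systems, but presupposes a solution. Related globalization strategies are studied in [9, 12, 13]. If (2) is strengthened to the operator norm condition

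$$\|c'(x)^-(c'(y)-c'(x))\|\le\omega\|y-x\|\qquad\forall x,y\in X, \tag{4}$$

then existence for all $h$ follows from the classical argument of Hadamard and Lévy; see [8], its extension to submersions [10], and the survey [5]. That argument allows linear growth of $c'(x)^-$, but not the quadratic growth that one obtains directly from (2).

In finite dimensions, Nollet and Xavier [7] and Balreira [1] deduce bijectivity of a local diffeomorphism from properties of all linear combinations of its components. We borrow this reduction, and the square case of Theorem 3.3 could also be obtained from [1] and our Proposition 3.1. To our knowledge, neither existence under (2) alone, nor its failure in Hilbert space, nor a bound like (3) has been established before.

## 2 Normal steps and the Gauss-Newton path

We first collect some facts that hold in every dimension. Since $P^*$ is isomorphic to $\ker c'(x)^\perp$, we may regard it as a Hilbert space. Then $c'(x)^-=c'(x)^*(c'(x)c'(x)^*)^{-1}$ is continuously differentiable in $x$. Passing to $x\mapsto c(x_0+x/\omega)$ multiplies all lengths by $\omega$, so in proofs we may assume $\omega=1$ and $x_0=0$.

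The operator $c'(x)^-c'(x)$ is an orthogonal projection. Hence, for $\omega=1$ and $d:=\|y-x\|$, condition (2) and its integral along the segment from $x$ to $y$ give

$$\|c'(x)^-c'(y)(y-x)\|\le d+d^2, \tag{5}$$

$$\|c'(x)^-(c(y)-c(x))\|\le d+\tfrac12d^2,\qquad \|\delta s\|\le\tfrac12\|\delta x\|^2. \tag{6}$$

**Lemma 2.1.** *Let $c$ be $\omega$-admissible and let $\Lambda$ be a bounded linear mapping of $P^*$ onto $\mathbb R^m$. Then $\Lambda c$ is $\omega$-admissible, and its normal steps are no longer than those of $c$.*

*Proof.* For $b\in P^*$ the vector $w=c'(x)^-b$ solves $\Lambda c'(x)w=\Lambda b$. By minimality, $\|(\Lambda c'(x))^-\Lambda b\|\le\|c'(x)^-b\|$, which implies both claims. □

Given $b\in P^*$, we consider the Gauss-Newton path (cf. [3, Sec. 4.4])

$$\dot x=c'(x)^-b,\qquad x(0)=0, \tag{7}$$

on its maximal forward interval $[0,t_+[$. It satisfies $c(x(t))=c(0)+tb$. We write $r(t):=\|x(t)\|$.

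**Lemma 2.2.** *Let $c$ be $1$-admissible and $\|c'(0)^-b\|=1$. Then on $[0,t_+[$*

$$\frac{r}{1+r/2}\le t,\qquad\|\dot x\|\le(1+r/2)^2. \tag{8}$$

*If $t_+<\infty$, then $r$ is unbounded. In particular, $t_+\ge2$.*

*Proof.* For $t>0$ we have $x(t)\ne0$, and (6) yields

$$\dot r\le\|\dot x\|=\frac1t\|c'(x)^-(c(x)-c(0))\|\le\frac{r(1+r/2)}{t}.$$

Thus $\phi:=r/(1+r/2)$ satisfies $\dot\phi\le\phi/t$, so that $\phi/t$ is non-increasing. Its limit at $t=0$ is $1$. This proves the first estimate, and inserting it into the last display proves the second. If $t_+<\infty$ and $r$ were bounded, then $x$ would be Lipschitz continuous and could be continued beyond $t_+$. □

For comparison with (3) we record three cases in which the dimension plays no role. The first is of Mysovskikh type, and the second is Hadamard's argument.

**Proposition 2.3.** *Let $c$ be $\omega$-admissible and $h:=h(x_0)$.*

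i) *If $h<2$, then $\omega\operatorname{dist}(x_0,\mathcal F)\le h/(1-h/2)$.*

ii) *If (4) holds, then $\omega\operatorname{dist}(x_0,\mathcal F)\le e^h-1$.*

iii) *The bound in ii) also holds if $P=X$, all $c'(x)$ are symmetric, and $c'(x_0)$ is the Riesz isomorphism of $X$.*

*Proof.* Let $\omega=1$, $x_0=0$, $h>0$ and $b=-c(0)/h$. By Lemma 2.2 it suffices to bound $r(t)$ for $t\le h$, since then $x(h)$ exists and is feasible. Claim i) follows from (8). In the other two cases we show $\dot r\le1+r$. Under (4),

$$\|\dot x\|=\|c'(x)^-c'(0)\,c'(0)^-b\|\le1+r.$$

In case iii) we identify $X^*$ with $X$. Then $c'(x)$ is self-adjoint and invertible, $c'(0)$ is the identity, and $\|b\|=1$. By (5),

$$r\dot r=\langle x,c'(x)^{-1}b\rangle=\langle c'(x)^{-1}c'(0)x,b\rangle\le r+r^2.\qquad\square$$

**Remark 2.4.** A global bound $\|\delta s\|\le K\|\delta x\|^2$ is weaker than (2) and does not imply feasibility, even for $n=1$. Indeed, $c(x)=2+\arctan x$ satisfies such a bound. For $|\delta x|\le\frac12\sqrt{1+x^2}$ this follows from Taylor's formula, and otherwise from $|\delta s|\le\pi(1+x^2)+|\delta x|$.

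## 3 Feasibility in finite dimensions

Estimate (8) leaves open the possibility that the path escapes to infinity at $t=2$. We first exclude this for a single constraint in $\mathbb R^n$, and then pass to systems by topological arguments.

### 3.1 A single constraint

For a scalar constraint $g$ and $b=1$, equation (7) describes steepest ascent:

$$\dot x=\nabla g(x)/\|\nabla g(x)\|^2. \tag{9}$$

We will see that $r$ grows at most exponentially while $x$ has a substantial component in the span of some fixed earlier velocities. Faster growth therefore produces a new, linearly independent velocity.

**Proposition 3.1.** *Let $g:\mathbb R^n\to\mathbb R$ be $1$-admissible with $\|\nabla g(0)\|=1$, and let $h\ge1$. Then the solution of (9) with $x(0)=0$ exists on $[0,h]$ and satisfies $\|x(t)\|\le\exp_n(168h)$ there.*

*Proof.* Let $J:=[0,h]\cap[0,t_+[$ and

$$W(t):=(1+r(t))^2\|\nabla g(x(t))\|=\frac{(1+r(t))^2}{\|\dot x(t)\|}.$$

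By (8) we have $W\ge1$. Let $s,t\in J$, $x=x(t)$ and $y=x(s)$. We apply (5) to the pairs $(x,y)$ and $(0,y)$. Since $1+\|x-y\|\le(1+r(t))(1+r(s))$, this gives

$$|\langle\nabla g(y),y-x\rangle|\le(1+r(s))^2W(t),\qquad|\langle\nabla g(y),y\rangle|\le(1+r(s))^2.$$

Hence $|\langle\nabla g(y),x\rangle|\le2(1+r(s))^2W(t)$. Consider the seminorm, possibly with infinite values,

$$\beta(u):=\sup_{t\in J}\frac{|\langle u,x(t)\rangle|}{W(t)}.$$

From $\dot x(s)=\|\dot x(s)\|^2\nabla g(y)$ and (8) we obtain

$$\beta(\dot x(s))\le2(1+r(s))^6\qquad\forall s\in J. \tag{10}$$

Call a subspace $V$ *$B$-controlled* if $\beta(u)\le B\|u\|$ for all $u\in V$. In that case the orthogonal projection $\Pi_V$ satisfies $\|\Pi_Vx(t)\|\le BW(t)$ on $J$. By (10), the line spanned by $\dot x(0)$ is $2$-controlled.

Now let $V$ be $B$-controlled with $B\ge2$, and put $\rho:=e^{9Bh}$. We claim that either $r<\rho$ on $J$, or there is a $\rho^9$-controlled subspace of dimension $\dim V+1$.

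Suppose that $r$ attains the value $\rho$, for the first time at $t_2\in J$. Let $t_1<t_2$ be the last earlier time with $r(t_1)=1$. If $\|\Pi_Vx\|\ge r/2$ held throughout $[t_1,t_2]$, then on this interval

$$\dot r\le\|\dot x\|=\frac{(1+r)^2}{W}\le4r^2\cdot\frac{2B}{r}=8Br.$$

This would give $\rho\le e^{8Bh}$, which is false. Consequently $\operatorname{dist}(x(t),V)\ge1/2$ for some $t\in[t_1,t_2]$. Since $x(t)=\int_0^t\dot x\,ds$ and $t\le h$, there is $s\le t_2$ such that $a:=\dot x(s)$ satisfies

$$\operatorname{dist}(a,V)\ge\frac1{2h}.$$

As $r(s)\le\rho$ and $\rho\ge e^{18}$, estimates (8) and (10) give $\|a\|\le\rho^2$ and $\beta(a)\le\rho^7$. If $u=\alpha a+v$ is a unit vector with $v\in V$, then $|\alpha|\le2h\le\rho$ and $\|v\|\le1+\rho^3$. Therefore

$$\beta(u)\le\rho^8+B(1+\rho^3)\le\rho^9,$$

and $V\oplus\mathbb Ra$ is the claimed subspace.

Define $B_1:=2$ and $B_{k+1}:=e^{81hB_k}$. The dimension cannot exceed $n$, so repeated application of the claim gives $r<e^{9hB_k}\le B_{n+1}$ on $J$ for some $k\le n$. By Lemma 2.2 we conclude $J=[0,h]$. Finally, $A_k:=84hB_k$ satisfies $A_{k+1}\le e^{A_k}$, because $84h\le e^{6h}\le e^{3hB_k}$. Thus $B_{n+1}\le A_{n+1}\le\exp_n(168h)$. □

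### 3.2 Several constraints

We now follow the paths (9) for all linear combinations $g_p:=p^Tc$ simultaneously, where $p$ ranges over the unit sphere $\mathbb S\subset\mathbb R^m$. These functions are admissible by Lemma 2.1.

**Theorem 3.2.** *For $1\le m\le n$ and $h\ge1$ we have $D_{n,m}(h)\le\exp_n(168h)$.*

*Proof.* Let $\omega=1$, $x_0=0$ and $\|\Delta n(0)\|\le h$. Multiplying $c$ by an invertible matrix changes neither (2), nor $\Delta n$, nor $\mathcal F$. We may thus assume $c'(0)c'(0)^T=\mathrm{Id}$. Then $\|c(0)\|\le h$, and $\|\nabla g_p(0)\|=1$ for all $p\in\mathbb S$.

Let $x_p$ be the path of Proposition 3.1 for $g_p$. By continuous dependence on parameters, $\Phi(tp):=x_p(t)$ defines a continuous mapping on the closed ball of radius $h$ in $\mathbb R^m$. At a boundary point $hp$ we have

$$p^Tc(\Phi(hp))=p^Tc(0)+h\ge0.$$

By Brouwer's theorem $c\circ\Phi$ has a zero $w$. The point $\Phi(w)$ is feasible and has norm at most $\exp_n(168h)$. □

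**Theorem 3.3.** *Let $c:\mathbb R^n\to\mathbb R^m$ be admissible, $1\le m\le n$. Then $\mathcal F$ is a non-empty connected manifold with the integral homology of a point. If $m=n$, then $c$ is a diffeomorphism of $\mathbb R^n$ onto itself.*

*Proof.* Let $\varphi_p^t$ be the flow of (9) for $g_p$. By Proposition 3.1, after translation and scaling, it is defined for every initial point and all $t\ge0$. It increases $g_p$ by $t$. Consider

$$U:=\{(x,p)\in\mathbb R^n\times\mathbb S:\ g_p(x)>0\}$$

and the homotopy

$$(x,p)\mapsto\big(\varphi_p^{\,\tau\max\{0,\,1-g_p(x)\}}(x),\,p\big),\qquad\tau\in[0,1].$$

It starts at the identity, maps $U$ into $U$, and for $\tau=1$ maps $\mathbb R^n\times\mathbb S$ into $U$. Hence $U$ is homotopy equivalent to $\mathbb S$.

On the other hand, the fiber of $U$ over $x\notin\mathcal F$ is the open hemisphere with center $c(x)/\|c(x)\|$, and the fibers over $\mathcal F$ are empty. Contracting each hemisphere to its center shows that $U$ is homotopy equivalent to $\mathbb R^n\setminus\mathcal F$.

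The set $\mathcal F$ is a closed submanifold of codimension $m$ with trivial normal bundle. The Thom isomorphism and the exact sequence of the pair give

$$H_j(\mathcal F)\cong H_{j+m}(\mathbb R^n,\mathbb R^n\setminus\mathcal F)\cong\tilde H_{j+m-1}(\mathbb S).$$

This group is $\mathbb Z$ for $j=0$ and trivial for $j>0$.

If $m=n$, then $\mathcal F$ is discrete and hence a single point. Since $c-b$ is admissible for every $b$, the local diffeomorphism $c$ is bijective. □

## 4 Construction of constraints with a long valley

In this section we build admissible constraints that change very slowly along a curve $\Gamma$, which we call the valley. This curve turns successively into the coordinate directions. The constraint will be regular with respect to a weaker norm, in which the later coordinates have little weight. The use of a weaker, incomplete norm to produce infinite dimensional phenomena goes back to Bessaga [2].

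### 4.1 The valley curve

Fix $\eta\ge1$ and set

$$\mu_1:=\eta,\qquad\mu_{k+1}:=e^{\mu_k},\qquad\lambda_k:=\mu_k^2,\qquad T_k:=\lambda_k^{16}.$$

Since $\mu_{k+1}\ge e\mu_k$, we have $\sum_{k\ge2}\lambda_k^{-2}\le\sum_{k\ge2}\mu_k^{-1}\le1$.

Let $X=\ell^2(I)$ with unit vectors $e_k$, where $I$ is one of the sets $\{1,\dots,n\}$, $\{1,2,\dots\}$ or $\{0,1,2,\dots\}$. The index $0$ is needed only for the example on non-uniqueness. From now on all sums are restricted to $k\in I$. We define the weaker Euclidean norm

$$|v|^2:=\sum_{k\le1}v_k^2+\sum_{k\ge2}\lambda_k^{-4}v_k^2\le\|v\|^2$$

and set

$$\gamma(t):=\sum_{k\ge2}\lambda_k\Big(\sqrt{t^2+T_k^2}-T_k\Big)e_k,\qquad\Gamma(t):=te_1+\gamma(t),\qquad\sigma(t):=\|\Gamma'(t)\|.$$

For $R\ge1$ let $\Pi_R$ be the projection that deletes all coordinates $k\ge2$ with $\lambda_k^{14}>R$.

**Lemma 4.1.** *The curve $\gamma$ is smooth, and the following hold.*

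i) *$|\gamma'(t)|\le1$ and $\|\gamma''(t)\|\le1$ for all $t$.*

ii) *The function $\sigma$ is even. For $t>0$ it is non-decreasing, while $\sigma(t)/t$ is non-increasing. Moreover, $1\le\sigma(R)\le\sqrt2R^{1/8}$ for $R\ge1$.*

iii) *For $R\ge1$ and $0\le t\le R$ we have $\|\Pi_Rv\|\le R^{1/7}|v|$ and $\|\Pi_R\Gamma(t)\|\ge t\sigma(t)/4$.*

*Proof.* The components satisfy $\gamma_k'(t)=\lambda_kt/\sqrt{t^2+T_k^2}$, and hence

$$|\gamma_k'(t)|\le\lambda_k\min\{1,|t|/T_k\}\le|t|^{1/8}/\lambda_k,\qquad0<\gamma_k''(t)\le\lambda_k/T_k\le1/\lambda_k.$$

The derivatives of any order $j\ge2$ are likewise bounded by $C_j/\lambda_k$. This gives smoothness and i). Together with

$$\sigma(t)^2=1+\sum_{k\ge2}\frac{\lambda_k^2t^2}{t^2+T_k^2}$$

it also gives ii).

The first claim of iii) holds because $\lambda_k^2\le R^{1/7}$ for all retained $k\ge2$. For the second, $\gamma_k(t)\ge t\gamma_k'(t)/2$ implies $\|\Gamma(t)\|\ge t\sigma(t)/2$. Each deleted coordinate satisfies

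$$\gamma_k(t)\le\frac{\lambda_kt^2}{2T_k}\le\frac{tR}{2\lambda_k^{15}}\le\frac t{2\lambda_k}.$$

Thus the deleted part of $\Gamma(t)$ has norm at most $t/2\le\|\Gamma(t)\|/2$. □

### 4.2 Verification of the Lipschitz condition

The valley is straightened by the shear

$$S(x):=x-\gamma(x_1),\qquad S^{-1}(z)=z+\gamma(z_1).$$

Both mappings fix $0$ and, by Lemma 4.1 i), are $2$-Lipschitz with respect to $|\cdot|$. For $z\in X$ we introduce a radius and a measure of the angle to $e_1$:

$$R=R(z):=\sqrt{1+|z|^2},\qquad\theta=\theta(z):=\sqrt{1-z_1/R}\in\ ]0,\sqrt2[.$$

Let $E$ be the span of the $e_k$ with $k\le1$, and let $Q$ be the orthogonal projection onto $E^\perp$. On $E$ the two norms coincide.

**Lemma 4.2.** *Let $\psi:X\to E$ be smooth, and let $A(z):=\psi'(z)|_E$ be invertible for all $z$. Assume that there is a constant $K$ such that, for all $z,v,w$,*

$$|\psi'(z)v|\le KR^{-1/3}|v|,\qquad|\psi''(z)(v,w)|\le KR^{-4/3}|v||w|, \tag{11}$$

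$$\|A(z)^{-1}\|\le KR\,\sigma(R),\qquad\text{and}\qquad\|A(z)^{-1}\|\le KR^{7/8}\ \text{ if }\ \theta\ge R^{-3/16}. \tag{12}$$

*Then*

$$c(x):=\psi(S(x))+QS(x) \tag{13}$$

*has an everywhere invertible derivative and is $\omega$-admissible, where $\omega$ depends on $K$ only.*

*Proof.* In this proof $\lesssim$ hides constants that depend on $K$ only. The operator $\psi'(z)+Q$ is block triangular and invertible, and its inverse acts on $E$ as $A(z)^{-1}$. Hence $c'(x)$ is invertible.

Let $y=x+v$, $z=S(x)$, $\tilde z=S(y)$ and $t=x_1=z_1$. Write $R=R(z)$, $\theta=\theta(z)$, $\tilde R=R(\tilde z)$ and $R_-=\min\{R,\tilde R\}$. The chain rule gives

$$\begin{aligned}c'(x)^{-1}(c'(y)-c'(x))v&=(\gamma'(x_1)-\gamma'(y_1))v_1\\&\quad+S'(x)^{-1}A(z)^{-1}(\psi'(\tilde z)-\psi'(z))S'(y)v.\end{aligned} \tag{14}$$

The first term has norm at most $v_1^2$, by Lemma 4.1 i). For the second term we use

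$$|(\psi'(\tilde z)-\psi'(z))w|\lesssim R^{-1}R_-^{-1/3}|\tilde z-z|\,|w|.$$

If $|\tilde z-z|\le R/2$, this follows from the second bound in (11), since the radius is at least $R/2$ on the connecting segment. Otherwise it follows from the first bound in (11).

For $w\in E$ we have $\|S'(x)^{-1}w\|=\|w+\gamma'(t)w_1\|\le\sigma(R)\|w\|$. Therefore the norm of the second term in (14) is $\lesssim\Omega|v|^2$, where

$$\Omega:=\sigma(R)\,\|A(z)^{-1}\|\,R^{-1}R_-^{-1/3}\le K\sigma(R)^2R_-^{-1/3}.$$

It remains to show $\Omega|v|^2\lesssim\|v\|^2$. Let $R_0$ be a sufficiently large absolute constant. By $\sigma(R)\le\sqrt2R^{1/8}$ and (12), we have $\Omega\lesssim1$ in each of the cases

$$R\le R_0,\qquad\tilde R\ge R^{3/4},\qquad\theta\ge R^{-3/16}.$$

Since $|v|\le\|v\|$, these cases are settled.

In the remaining case $x$ lies far out in the valley and $y$ lies comparatively close to the origin. More precisely, $t=R(1-\theta^2)\ge R/2$, and

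$$|x-\Gamma(t)|^2=|z-te_1|^2\le R^2-t^2\le2R^2\theta^2\le2R^{13/8},\qquad|y|\le2|\tilde z|\le2R^{3/4}.$$

Hence $|v+\Gamma(t)|\le4R^{13/16}$, and in particular $|v|\le6R$. Lemma 4.1 ii) gives $\sigma(t)\ge\sigma(R)/2$. By Lemma 4.1 iii),

$$\|v\|\ge\|\Pi_Rv\|\ge\frac{t\sigma(t)}4-4R^{1/7+13/16}\ge\frac{R\sigma(R)}{16}-4R^{107/112}\ge\frac{R\sigma(R)}{32},$$

where the last step uses $R>R_0$. We conclude $\Omega|v|^2\lesssim\sigma(R)^2R^2\lesssim\|v\|^2$. □

The last case is where the directional nature of (2) is essential. The factor $\Omega$ may be large there, but it is tested only on a vector $v$ whose weak norm is correspondingly small.

### 4.3 The profile of the constraint

We now define the function

$$g(z):=G(R)-\frac{R-z_1}{\sqrt R}=G(R)-\theta^2R^{1/2},\qquad G(R):=\frac1{12}\int_1^R\frac{d\rho}{\rho\,\sigma(\rho)}.$$

The faster the valley curve moves, the more slowly $G$ grows. We abbreviate

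$$\tau:=\frac{z_1}R=1-\theta^2,\qquad\varepsilon(z):=\frac1{12}\Big(\frac1{R\sigma(R)}+\frac{\theta^2}{\sqrt R}\Big),$$

and note that

$$1/\varepsilon\le12R\sigma(R),\qquad\text{and}\qquad1/\varepsilon\le12R^{7/8}\ \text{ if }\ \theta\ge R^{-3/16}. \tag{15}$$

**Lemma 4.3.** *The function $g$ is smooth and satisfies, with an absolute constant $K_0$,*

$$|g'(z)v|\le(R^{-1}+3\theta R^{-1/2})|v|,\qquad|g''(z)(v,w)|\le K_0R^{-3/2}|v||w|, \tag{16}$$

$$\partial_1g(z)\ge\varepsilon(z)+\tfrac23R^{-1/2}(1-\tau^2). \tag{17}$$

*If $\{1,\dots,n\}\subset I$, then $G(T_{n+1})\le7\eta$. In particular, $G\le7\eta$ on $[1,\infty[$ if $I$ is infinite.*

*Proof.* Lemma 4.1 ii) gives $0\le R\sigma'(R)\le\sigma(R)$. Hence $0<G'\le1/(12R)$ and $|G''|\le1/(6R^2)$. Moreover,

$$|R'(z)v|\le|v|,\qquad|R''(z)(v,w)|\le|v||w|/R.$$

With respect to $|\cdot|$, the gradient of $R-z_1$ is $z/R-e_1$, and $|z/R-e_1|^2\le2\theta^2$. The product rule now yields (16).

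Direct differentiation gives $\partial_1g=G'\tau+R^{-1/2}\theta^2(1+\tau/2)$. Since $1-\tau^2=\theta^2(1+\tau)$, we obtain

$$\partial_1g-\tfrac23R^{-1/2}(1-\tau^2)=G'(1-\theta^2)+R^{-1/2}\theta^2\Big(\frac13-\frac\tau6\Big)\ge G'+\tfrac1{12}R^{-1/2}\theta^2.$$

This is (17).

Finally, let $2\le k\le n$. For $\rho\ge T_k$ we have $\sigma(\rho)\ge\gamma_k'(\rho)\ge\mu_k^2/\sqrt2$. Since $\log T_{k+1}=32\mu_k$ for all $k\ge1$, splitting the integral at the points $T_k$ gives

$$G(T_{n+1})\le\frac1{12}\Big(32\eta+\sum_{k=2}^n\frac{32\sqrt2}{\mu_k}\Big)\le\frac83(\eta+\sqrt2)\le7\eta.\qquad\square$$

## 5 Lower bounds and counterexamples

Let $0\notin I$, and let $c$ be given by (13) with

$$\psi:=(g-7\eta)e_1. \tag{18}$$

Then $A(z)=\partial_1g(z)\ge\varepsilon(z)$. By (15) and (16), Lemma 4.2 applies with an absolute constant $K$. Hence $c$ is $\omega_0$-admissible with an absolute constant $\omega_0\ge1$, independent of $\eta$ and $I$. Furthermore, $c(0)=-(1+7\eta)e_1$ and $c'(0)=\mathrm{Id}$, so that

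$$h(0)\le8\omega_0\eta. \tag{19}$$

### 5.1 Finite dimensions

We can now show that the height of the tower in Theorem 3.2 is correct.

**Theorem 5.1.** *For $1\le m\le n$ and $h\ge8\omega_0$ we have $D_{n,m}(h)\ge\exp_n\big(h/(8\omega_0)\big)$.*

*Proof.* Take $I=\{1,\dots,n\}$ and $\eta=h/(8\omega_0)$, and keep the first $m$ components of $c$. By Lemma 2.1 and (19), this constraint is $\omega_0$-admissible with $h(0)\le h$.

If $x$ is feasible and $z=S(x)$, then $7\eta=g(z)<G(R)$. Lemma 4.3 implies $R>T_{n+1}$. Since $R\le1+2\|x\|$, we conclude

$$\omega_0\|x\|\ge\frac{\mu_{n+1}^{32}-1}2\ge\mu_{n+1}=\exp_n(\eta).\qquad\square$$

Together with Theorem 3.2 this proves (3).

**Number of steps.** For constant $f$ the tangential steps of the method in [6] vanish, and the iteration takes the form

$$x_{k+1}=x_k+\delta x_k+\delta s_k,\qquad\delta x_k=\nu_k\Delta n(x_k),\qquad\nu_k\in\ ]0,1]. \tag{20}$$

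**Corollary 5.2.** *There is an absolute constant $C$ with the following property. For $n\ge2$, $1\le m\le n$ and $h\ge C$ there are an admissible $c:\mathbb R^n\to\mathbb R^m$ and a point $x_0$ with $h(x_0)\le h$, such that every sequence (20) satisfies*

$$h(x_k)>1\qquad\text{for all }k<\tfrac12\exp_{n-2}(h/C).$$

*The same holds if the corrections $\delta s_k$ are omitted.*

*Proof.* Take the example of Theorem 5.1 with $x_0=0$, rescaled to $\omega=1$. Let $y$ be the point at $t=1$ on the path (7) with $b=-c(0)/h(0)$. By Lemma 2.2 this point exists and $\|y\|\le2$. Moreover, $c(0)=h(0)(c(0)-c(y))$. Thus for every $x$,

$$c(x)=(c(x)-c(0))+h(0)\big[(c(0)-c(x))-(c(y)-c(x))\big].$$

Applying (6) to the three differences gives $\|\Delta n(x)\|\le(1+h)(\|x\|+2)^2$.

By this bound and (6), the numbers $q_k:=(1+h)(\|x_k\|+2)\ge2$ satisfy

$$q_{k+1}\le q_k+q_k^2+\tfrac12q_k^4\le q_k^4.$$

If $h(x_k)\le1$, then $\operatorname{dist}(x_k,\mathcal F)\le2$ by Proposition 2.3 i), so that $q_k\ge\exp_n(\eta)$. Taking logarithms twice, we obtain

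$$k\log4\ge\exp_{n-2}(\eta)-\log\log(2+2h).$$

Choose $C\ge8\omega_0$ so large that $\log\log(2+2h)\le\eta/4$ for $h\ge C$. Then $k\ge\frac12\exp_{n-2}(\eta)$. □

### 5.2 Infinite dimensions

With infinitely many coordinates the valley never stops turning, and $g$ is bounded above. This destroys existence. It also leaves room to bend the range of the constraint over itself, which destroys uniqueness. For the bending we use complex powers, whose failure of injectivity is classical (cf. [11]).

**Theorem 5.3.** *Among the smooth admissible mappings $c:\ell^2\to\ell^2$ with everywhere invertible derivative there is*

i) *one without a zero,*

ii) *for every $N\in\mathbb N$, one with at least $N$ zeros, and hence for $N\ge2$ with a disconnected feasible set.*

*Proof.* For i) take $I=\{1,2,\dots\}$, $\eta=1$ and (18). By Lemma 4.3 we have $g<G(R)\le7$, so the first component of $c$ is negative everywhere.

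For ii) take $I=\{0,1,2,\dots\}$ and $\eta=1$, and identify $E$ isometrically with $\mathbb C$. Define

$$u(z):=z_0R^{-2/3},\qquad\chi:=8-g+iu.$$

Then $\operatorname{Re}\chi\ge1+\theta^2R^{1/2}$. The first two derivatives of $u$, measured in $|\cdot|$, are of order $R^{-2/3}$ and $R^{-5/3}$. With (16) this gives, up to absolute constants,

$$|\chi'(z)v|\lesssim(R^{-2/3}+\theta R^{-1/2})|v|,\qquad|\chi''(z)(v,w)|\lesssim R^{-3/2}|v||w|. \tag{21}$$

We first check (12) for $\chi$. Put $s:=z_0/R$ and $\alpha:=G'-\frac12R^{-1/2}(1+\tau)$. Then

$$\partial_0g=\alpha s,\quad\partial_1g=R^{-1/2}+\alpha\tau,\quad\partial_0u=R^{-2/3}(1-\tfrac23s^2),\quad\partial_1u=-\tfrac23R^{-2/3}s\tau.$$

Using $s^2\le1-\tau^2$ and (17), we find

$$\partial_1g\,\partial_0u-\partial_0g\,\partial_1u=R^{-2/3}\big(\partial_1g-\tfrac23R^{-1/2}s^2\big)\ge R^{-2/3}\varepsilon.$$

Every invertible $2\times2$ matrix $M$ satisfies $\|M^{-1}\|=\|M\|/|\det M|$. Hence

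$$\|(\chi'(z)|_E)^{-1}\|\lesssim\frac1\varepsilon+\frac{\theta R^{1/6}}\varepsilon.$$

The first summand is covered by (15). The inequality of arithmetic and geometric means gives $6\varepsilon\ge\theta R^{-3/4}\sigma(R)^{-1/2}$, so the second summand is at most $6R^{11/12}\sigma(R)^{1/2}\le6R\sigma(R)$. If $\theta\ge R^{-3/16}$, it is also at most $12R^{2/3}/\theta\le12R^{7/8}$. This proves (12) for $\chi$.

Now let $\kappa>0$ and consider the principal branch of $F(w):=w^{1+i\kappa}$ on the right half plane. Since

$$|F'(w)|=|1+i\kappa|\,e^{-\kappa\arg w},\qquad|F''(w)|=\kappa|F'(w)|/|w|,$$

the derivative $F'$ is bounded and bounded away from zero. Therefore

$$\psi:=F\circ\chi-F(9)$$

satisfies (12) and the first bound in (11), with constants depending on $\kappa$. The second bound in (11) follows from the chain rule, (21), and

$$\frac{(R^{-2/3}+\theta R^{-1/2})^2}{|\chi|}\le2\,\frac{R^{-4/3}+\theta^2R^{-1}}{1+\theta^2R^{1/2}}\le4R^{-4/3}.$$

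By Lemma 4.2 the corresponding mapping (13) is admissible and has an everywhere invertible derivative.

Finally, $\chi(0)=9$, and $\chi|_E$ is a local diffeomorphism. So $\chi(E)$ is a neighborhood of $9$ that does not depend on $\kappa$. For large $\kappa$ it contains the $N$ distinct points

$$w_j:=9\exp\Big(\frac{2\pi ij}{1+i\kappa}\Big),\qquad j=1,\dots,N,$$

and these satisfy $F(w_j)=F(9)$. Choose $z^j\in E$ with $\chi(z^j)=w_j$. Then the points $S^{-1}(z^j)$ are distinct zeros of $c$. They are isolated because $c'$ is invertible. □

## 6 Conclusion

When imposed on all of $\mathbb R^n$, the directional affine covariant Lipschitz condition implies feasibility without any smallness assumption. The resulting worst-case error bound is a tower of exponentials of height $n$, and existence fails in infinite dimensions. In particular, mesh independent values of $\omega$ and $\|\Delta n\|$ do not by themselves give a mesh independent distance to the feasible set. By Proposition 2.3 they do so for $h<2$, under the operator norm condition, and for symmetric derivatives measured in the energy norm at the initial point.

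Our examples are designed for the worst case, and we do not claim that a particular partial differential equation behaves like them. The constants have not been optimized. It remains open where, between $h=2$ and $h=8\omega_0$, the bound on the distance ceases to be independent of the dimension.
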